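# Online conformal prediction at the optimal almost-sure rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online conformal procedures that keep the cumulative coverage error below a prescribed envelope $g_T$ on every data sequence. On I.I.D. data, the instantaneous coverage of such a procedure can converge almost surely if and only if $g_T/\log T\to\infty$. For every regular envelope in this range, we find the best almost-sure rate of convergence, including its constant. The worst-case guarantee stops costing anything at $g_T\sim(e-2)\sqrt{2\alpha(1-\alpha)T\log\log T}$. For polynomial envelopes below $\sqrt T$, two recent methods that are optimal in expectation miss the almost-sure rate by a polynomial factor.

## 1 Introduction

In online uncertainty quantification, data points $(X_t,Y_t)\in\mathcal X\times\mathcal Y$ arrive one at a time, and a prediction set $\mathcal C_t(X_t)$ must be issued before $Y_t$ is revealed. Fix a target error rate $\alpha\in(0,1)$, and write

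$$
\mathrm{err}_t=\mathbf 1\{Y_t\notin\mathcal C_t(X_t)\},\qquad S_T=\sum_{t=1}^T(\mathrm{err}_t-\alpha),\qquad p_t=\mathbb P(\mathrm{err}_t=1\mid\mathcal F_{t-1}),
$$

where $\mathcal F_{t-1}$ is the information available before round $t$. The long-run coverage error is $|S_T|/T$, and the instantaneous coverage is $1-p_t$.

Angelopoulos, Barber and Bates (2024) showed that one algorithm can have $|S_T|=O(T^{1/2+\epsilon})$ on every sequence, and $p_t\to\alpha$ almost surely on I.I.D. data. Later work found the optimal exponents in this trade-off when $|p_t-\alpha|$ is measured in expectation. A bound in expectation still allows every run to contain infinitely many badly calibrated rounds. This paper solves the almost-sure problem.

An *envelope* is a nondecreasing sequence $g_t\ge1$. Put

$$
\sigma^2=\alpha(1-\alpha),\qquad a_t=\sqrt{2\sigma^2t\log\log t}.
$$

We call $g$ *regular* if $g_t/\log t\to\infty$, $g_t/t$ is eventually nonincreasing, and $\kappa=\lim g_t/a_t\in[0,\infty]$ exists. For $D\ge1$, let

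$$
c(D)=(2D-1)e^{1/(2D-1)}-2D .
$$

With $u=1/(2D-1)$ this equals $(e^u-1-u)/u$, so it decreases strictly from $c(1)=e-2$ to $0$. For $\kappa>0$, let $D(\kappa)$ be the least $D\ge1$ with $c(D)\le\kappa$. The optimal rate will be

$$
\delta_t=\begin{cases}\dfrac{\sigma^2}{2g_t}\,\log\dfrac{t\log t}{g_t^2},&\kappa=0,\\[3mm] D(\kappa)\,\dfrac{a_t}{t},&\kappa>0.\end{cases}\tag{1}
$$

Our results are as follows.

1. **Worst-case guarantee (Theorem 1).** For any envelope, our method has $|S_T|\le g_T$ for all $T$ on every sequence.
2. **Best-case guarantee (Theorems 3 and 5).** If $g_t/\log t\to\infty$, it converges almost surely on I.I.D. data under the distributional assumptions of Angelopoulos et al. (2024). For a regular envelope, a pretrained score with a continuous distribution, and any chosen $\beta>1$, it attains $\limsup_t|p_t-\alpha|/\delta_t\le\beta$ almost surely.
3. **Optimality (Theorems 2 and 4).** No procedure obeying the envelope has $p_t\to\alpha$ unless $g_t/\log t\to\infty$, and none guarantees the rate bound with $\beta<1$.

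### 1.1 Method and setup

Let $s_t:\mathcal X\times\mathcal Y\to[0,B]$ be score functions, and let $R_t=s_t(X_t,Y_t)$. A *procedure* outputs $\mathcal C_t(x)=\{y:s_t(x,y)\le q_t\}$, where $q_t\in[-\infty,\infty]$ is any measurable function of the past data and an independent random seed. The seed and the first $t$ data points generate $\mathcal F_t$. We use the two settings of Angelopoulos et al. (2024).

**Setting 1 (Adversarial).** The data points and score functions are arbitrary.

**Setting 2 (I.I.D.).** The data points are I.I.D. with law $P$, and $s_t$ is determined by the data before time $t$.

A procedure is *$g$-valid* if, in Setting 1, it always has $|S_T|\le g_T$ for all $T$.

Let $\widehat Q_n(v)$ be the $\lceil nv\rceil$-th smallest of $R_1,\dots,R_n$, with the rank clipped to $\{1,\dots,n\}$, and let $\widehat Q_0=0$. Given *feedback functions* $\phi_t\ge0$ and $\epsilon\in(0,1)$, our method is

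$$
\begin{aligned}
\alpha_t&=\alpha-\operatorname{sgn}(S_{t-1})\,\phi_t(|S_{t-1}|),\qquad \hat q_t=\widehat Q_{t-1}(1-\alpha_t),\\
q_t&=\hat q_t+B\operatorname{sgn}(S_{t-1})\,\frac{\big(|S_{t-1}|+1-(1-\epsilon)g_t\big)_+}{\epsilon g_t}.
\end{aligned}\tag{2}
$$

The last term is a *safeguard* that enforces the envelope. The feedback is chosen just strong enough that, on I.I.D. continuous scores, the safeguard is used only finitely often.

For a regular envelope, fix $\beta>1$. If $\kappa>e-2$, we also allow $\beta=1$. The *tuned method* makes the following choices.

- If $\kappa=0$, take $\phi_t\equiv\beta\delta_t$ and $\epsilon<1-1/\beta$.
- If $\kappa>0$, put $D=\beta D(\kappa)$, so that $c(D)<\kappa$. Take $\phi_t(y)=(a_t/t)\,\phi(y/a_t)$ and $\epsilon<1-c(D)/\kappa$.

To define $\phi$ for a given $D\ge1$, put $u_0=1/(2D-1)$ and $A=e^{u_0}/u_0$, and consider the curve

$$
x=A(1+u)e^{-u}-2D,\qquad w=Aue^{-u},\qquad 0\le u\le u_0.\tag{3}
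$$

As $u$ decreases from $u_0$ to $0$, $x$ increases from $0$ to $c(D)$ and $w$ decreases from $1$ to $0$. Set $\phi(x)=D-w$ along this curve, and $\phi(x)=D$ for $x>c(D)$. Then $\phi$ is continuous, nonnegative and nondecreasing.

At the finitely many $t$ where these formulas are undefined or negative, set $\phi_t=0$. In both cases $\sup_y\phi_t(y)\to0$.

### 1.2 Related work

Gibbs and Candès (2021) introduced long-run coverage for arbitrary sequences, and Angelopoulos et al. (2024) added almost-sure convergence. The two closest later papers treat envelopes $g_t\asymp t^\rho$. Gui, Barber and Ma (2026) prove that the minimax expected cumulative disagreement with an exactly calibrated oracle has order $T^{\max\{1/2,1-\rho\}}$. They attain it by truncating split conformal prediction. Liang, Ren and Chen (2026) prove that the optimal exponent for the root mean square of $p_t-\alpha$ is $\min\{1/2,\rho\}$, and attain it with their method BarrierCP. These results give orders of magnitude in expectation, and Proposition 1 shows that both methods are suboptimal almost surely. Liu (2026) studies a different cost, the excess set size under a one-sided error quota. His lower bounds use disjoint windows, as one of ours does.

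The general form of (2), a quantile estimate plus a saturating function of $S_{t-1}$, comes from conformal PID control (Angelopoulos, Candès and Tibshirani, 2023). BarrierCP also feeds $S_{t-1}$ into the level of an empirical quantile. Feedback that depends only on a sign goes back to Efron's (1971) biased coin.

Several other ingredients are classical. Stochastic approximation with sub-Gaussian noise tolerates step sizes $o(1/\log t)$ (Benaïm, 1999, Proposition 4.4), which anticipates the sufficiency of $g_t/\log t\to\infty$. The logarithm in (1) has the same origin as in the increment laws of Erdős and Rényi (1970) and Csörgő and Révész (1979). The function $V$ in the proof of Lemma 1 plays the role of a quasi-potential in the sense of Freidlin and Wentzell (1984). Duchi and Haque (2024) prove lower bounds of order $\sqrt{\log\log t/t}$ for time-uniform estimation without any coverage constraint.

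### 1.3 Our contribution

The main new result is the exact trade-off (1), with upper and lower bounds that agree in the constant. This includes the curve $c(D)$, the threshold $e-2$, and the feedback function (3). We also prove that $g_t/\log t\to\infty$ is necessary for every procedure. When $0<\kappa<e-2$, estimating the quantile and enforcing the envelope have costs of the same order, so the optimal constant requires analyzing the two together.

## 2 Main result in the adversarial setting

The worst-case guarantee does not depend on the feedback.

**Theorem 1.** *For every envelope $g$, every $\epsilon\in(0,1)$ and all feedback functions, method (2) is $g$-valid. That is, in Setting 1,*

$$
\left|\frac1T\sum_{t=1}^T\mathbf 1\{Y_t\in\mathcal C_t(X_t)\}-(1-\alpha)\right|\le\frac{g_T}{T}\qquad\text{for all }T\ge1.
$$

## 3 Results for I.I.D. data

### 3.1 Results with a pretrained score function

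Throughout this subsection we work in Setting 2 with $s_t\equiv s$, and assume that the distribution function $F$ of $s(X,Y)$ is continuous. Thus $p_t=1-F(q_t)$. Fix $q^*$ with $F(q^*)=1-\alpha$.

We start with the envelopes that rule out convergence.

**Theorem 2.** *If $\liminf_t g_t/\log t<\infty$, there is $\Delta>0$ such that every $g$-valid procedure has $\limsup_t|p_t-\alpha|\ge\Delta$ almost surely.*

For larger regular envelopes, the tuned method converges at rate (1). No density assumption is needed.

**Theorem 3.** *Let $g$ be regular. The tuned method satisfies*

$$
\limsup_{t\to\infty}\frac{|p_t-\alpha|}{\delta_t}\le\beta\qquad\text{almost surely.}
$$

For the converse, embed $P$ in the family

$$
P_\theta=\theta\,P(\cdot\mid s>q^*)+(1-\theta)\,P(\cdot\mid s\le q^*),\qquad0\le\theta\le1.
$$

Then $P_\alpha=P$, and the score has a continuous distribution under each $P_\theta$.

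**Theorem 4.** *Let $g$ be regular, and consider any $g$-valid procedure, which may depend on $P$.*

*(a) If $\kappa=0$, then $\limsup_t|p_t-\alpha|/\delta_t\ge1$ almost surely under $P$.*

*(b) If $\kappa>0$ and $0<D_0<D(\kappa)$, there is $\gamma=\gamma(\alpha,\kappa,D_0)>0$ such that, for Lebesgue-almost every $\theta\in(\alpha,\alpha+\gamma)$, when the data are I.I.D. from $P_\theta$,*

$$
\limsup_{t\to\infty}\frac{|p_t-\alpha|}{a_t/t}>D_0\qquad\text{almost surely.}
$$

Part (b) involves distributions near $P$ because some of the cost there comes from not knowing the quantile. The table lists examples.

| Envelope $g_t$ (for large $t$) | Optimal almost-sure rate |
|---|---|
| $(\log t)^2$ | $\sigma^2/(2\log t)$ |
| $t^\rho$, $0<\rho<1/2$ | $\sigma^2(\tfrac12-\rho)\,t^{-\rho}\log t$ |
| $C\sqrt t$ | $\sigma^2\log\log t/(2C\sqrt t)$ |
| $\kappa a_t$, with $\kappa=(e^u-1-u)/u$, $0<u<1$ | $\frac{1+u}{2u}\,a_t/t$ |
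| $\kappa a_t$, with $\kappa\ge e-2$ | $a_t/t$ |

The last row can be compared with split conformal prediction, which has no worst-case guarantee. On I.I.D. data, the law of the iterated logarithm gives that method $\limsup|p_t-\alpha|/(a_t/t)=1$ and $\limsup|S_t|/a_t=1$. Since $e-2<0.72$, the tuned method can keep the first constant equal to $1$ while guaranteeing $|S_t|\le0.72\,a_t$, for large $t$, on every sequence.

We next compare with the methods that are optimal in expectation. The truncation method of Gui et al. (2026) outputs the split conformal set unless the envelope forces it to output $\emptyset$ or $\mathcal Y$. BarrierCP sets

$$
\alpha_t=\alpha-\frac{c'S_{t-1}}{g_t^2-S_{t-1}^2}\tag{4}
$$

for a constant $c'\ge1$. Its threshold is the $\lceil t(1-\alpha_t)\rceil$-th smallest of $R_1,\dots,R_{t-1},+\infty$, taken to be $+\infty$ if $\alpha_t\le0$ and $-\infty$ if $\alpha_t\ge1$. Both methods are $g$-valid.

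**Proposition 1.** *Let $g_t=Ct^\rho$, with $C\ge1$ and $0<\rho<1/2$. Almost surely, the truncation method outputs $\emptyset$ or $\mathcal Y$ infinitely often. For BarrierCP, there is $\eta>0$ such that $\limsup_t t^{\rho-\eta}|p_t-\alpha|>0$ almost surely.*

For the same envelope, the tuned method has $|p_t-\alpha|=O(t^{-\rho}\log t)$ almost surely.

### 3.2 Results with online training of the score function

Now let $s_t$ depend on the past, and write $F_t(q)=\mathbb P(R_t\le q\mid\mathcal F_{t-1})$. Let $F$ be the distribution function of a fixed score, not necessarily continuous. Assume that

$$
F(q)<1-\alpha\ \text{ for }q<q^*,\qquad F(q)>1-\alpha\ \text{ for }q>q^*.\tag{5}
$$

These are the distributional assumptions of Angelopoulos et al. (2024, Theorem 4).

**Theorem 5.** *In Setting 2, assume (5), $g_t/\log t\to\infty$, and $\sup_y\phi_t(y)\to0$. Almost surely, method (2) has the following property: if $F_t\to F$ at every continuity point of $F$, then $q_t\to q^*$, and if in addition $F$ is continuous, then $p_t\to\alpha$.*

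Theorems 1, 2 and 5 together give a characterization that needs no regularity of the envelope.

**Corollary 1.** *A $g$-valid procedure with the convergence property of Theorem 5 exists if and only if $g_t/\log t\to\infty$.*

## 4 Proofs

The theorems are proved here. The two lemmas and Proposition 1 are proved in the Appendix. We use four published results.

**(F1)** (Strassen, 1964.) Let $W_n$ be the partial sums of I.I.D. variables with mean $0$ and variance $\sigma^2$. Let $\mathcal K$ be the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1\dot f^2\le1$. Almost surely, every subsequence of the functions $z\mapsto W_{\lfloor nz\rfloor}/a_n$ has a further subsequence converging uniformly to a member of $\mathcal K$.

**(F2)** Let $\widehat G_n$ be the empirical distribution function of $n$ I.I.D. uniform variables. Almost surely, $\sup_v|\widehat G_n^{-1}(v)+\widehat G_n(v)-2v|=O(n^{-3/4}\log n)$ (Kiefer, 1970). Almost surely, the functions $v\mapsto n(\widehat G_n(v)-v)/a_n$ are relatively compact in the uniform norm, with continuous limit points (Finkelstein, 1971).

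**(F3)** (Stout, 1970; Freedman, 1975.) Let $M_t$ be a martingale with bounded increments and predictable variation $\langle M\rangle_t$, and let $v>0$. Almost surely on $\{\limsup\langle M\rangle_t/t\le v\}$, we have $\limsup|M_t|/\sqrt{2vt\log\log t}\le1$.

**(F4)** (Lévy's Borel–Cantelli lemma.) If events $\mathcal A_k$ are adapted to a filtration $(\mathcal H_k)$ and $\sum_k\mathbb P(\mathcal A_k\mid\mathcal H_{k-1})=\infty$ almost surely, then infinitely many of them occur almost surely.

We also use a standard coupling, as in Angelopoulos et al. (2024). Draw $U_t$ uniformly from $[0,p_t]$ if $\mathrm{err}_t=1$, and from $[p_t,1]$ otherwise. Then $U_t$ is uniform and independent of the past, including $U_1,\dots,U_{t-1}$, and $\mathrm{err}_t=\mathbf 1\{U_t<p_t\}$ almost surely.

Finally, for a regular envelope with $\kappa=0$, write $L_t=\log(t\log t/g_t^2)$. Since $1\le g_t^2=o(t\log\log t)$ and $g_t/\log t\to\infty$,

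$$
(1-o(1))\log\log t\le L_t\le2\log t,\qquad\delta_t\to0,\qquad a_t/t=o(\delta_t).\tag{6}
$$

For fixed $\lambda>1$, put $n_k=\lceil\lambda^k\rceil$. Monotonicity of $g_t$ and $g_t/t$ gives

$$
\lambda^{-1}-o(1)\le\delta_t/\delta_{n_k}\le\lambda+o(1)\quad\text{uniformly over }n_{k-1}\le t\le n_{k+1}.\tag{7}
$$

### 4.1 Proof of Theorem 1

We use induction, starting from $S_0=0$. If $|S_{t-1}|\le g_t-1$, then $|S_t|\le g_t$. Otherwise $S_{t-1}\ne0$ and the fraction in (2) exceeds $1$. If $S_{t-1}>0$, then $q_t>B$, so $S_t=S_{t-1}-\alpha\in(-1,g_t]$. If $S_{t-1}<0$, then $q_t<0$, so $S_t=S_{t-1}+1-\alpha\in[-g_t,1)$. ∎

### 4.2 Proof of Theorem 3

The constant $c(D)$ comes from the following deterministic lemma. Part (a) gives the upper bound, and part (b) supplies the extremal path for the lower bound.

**Lemma 1.** *Fix $D\ge1$, and define $\phi$ by (3).*

*(a) For $f\in\mathcal K$, let $I(z)=f(z)-\int_0^zf(y)y^{-1}dy$. There is a continuous function $\xi:[0,1]\to[0,c(D)]$ such that $|f(1)|+\phi(\xi(1))\le D$ and, with $\Gamma(z)=\sqrt z\,\xi(z)$,*

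$$
|I(1)-I(z)|-\int_z^1\frac{\phi(\xi(y))}{\sqrt y}\,dy\le\Gamma(1)-\Gamma(z)\qquad(0<z\le1).
$$

*(b) If $D>1$, there are $z_0\in(0,1)$ and continuous functions $h,w\ge0$ on $[z_0,1]$ such that*

$$
\int_{z_0}^zh(y)^2dy+w(z)^2=1\ \text{ for all }z,\qquad\int_{z_0}^1\Big(h(z)-\frac{D-w(z)}{\sqrt z}\Big)dz=c(D).
$$

**A bound on excursions.** Let $W_t=\sum_{i\le t}(\mathbf 1\{R_i>q^*\}-\alpha)$ and $\hat p_t=1-F(\hat q_t)$. Apply (F2) to the uniform variables $F(R_i)$. Since $\alpha_t\to\alpha$, almost surely

$$
\hat p_t=\alpha_t-W_t/t+o(a_t/t).\tag{8}
$$

The process $\sum_{i\le t}(\mathbf 1\{R_i>\hat q_i\}-\hat p_i)-W_t$ is a martingale. The events $\{R_i>\hat q_i\}$ and $\{R_i>q^*\}$ are nested given the past, so its conditional variances are at most $|\hat p_i-\alpha|\to0$. By (F3), it is $o(a_t)$.

When $S_{i-1}>0$ we have $q_i\ge\hat q_i$, and hence $\mathrm{err}_i\le\mathbf 1\{R_i>\hat q_i\}$. Also $\sum_{3\le i\le n}a_i/i=O(a_n)$. It follows that, whenever $S_r,\dots,S_{n-1}$ are all positive,

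$$
S_n-S_r\le W_n-W_r-\sum_{i=r+1}^n\frac{W_i}{i}-\sum_{i=r+1}^n\phi_i(S_{i-1})+o(a_n),\tag{9}
$$

where the remainder is uniform in $r$. On negative excursions the same bound holds for $(-S,-W)$.

By (F1), $W_n=O(a_n)$. Applying (9) from the start of the current excursion therefore gives $S_n=O(a_n)$.

**Case $\kappa>0$.** Take any subsequence along which $W_{\lfloor n\cdot\rfloor}/a_n\to f\in\mathcal K$, and take $\xi,\Gamma$ from Lemma 1(a). Fix $\eta>0$. Since $S_t=O(a_t)$, there is $z_1\in(0,1)$ with $S_{\lceil z_1n\rceil}\le\eta a_n$ for large $n$.

Let $r-1$ be the last $t\in[z_1n,n]$ with $S_t\le a_n(\Gamma(t/n)+\eta)$. Suppose $r\le n$, and put $z=r/n$. Then $S_r\le a_n(\Gamma(z)+\eta+o(1))$. Moreover, $a_i/a_n-\sqrt{i/n}\to0$ uniformly over $z_1n\le i\le n$. So for large $n$, we have $S_{i-1}>a_i\,\xi(i/n)$ for all $r<i\le n$. Since $\phi$ is nondecreasing, replacing the sums in (9) by integrals gives

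$$
\frac{S_n}{a_n}\le\Gamma(z)+\eta+I(1)-I(z)-\int_z^1\frac{\phi(\xi(y))}{\sqrt y}\,dy+o(1)\le\xi(1)+\eta+o(1).
$$

The final bound also holds when $r-1=n$. The same argument applies to $-S$, and $\eta$ is arbitrary. Hence

$$
\limsup|S_n|/a_n\le\xi(1)\le c(D)\qquad\text{along the subsequence.}\tag{10}
$$

By (F1), every subsequence contains one of this kind. So $\limsup|S_n|/a_n\le c(D)<(1-\epsilon)\kappa$ along the full sequence. The safeguard is therefore eventually zero, and from then on $p_n=\hat p_n$. Along each subsequence as above, (8), (10) and Lemma 1(a) now give

$$
\limsup\frac{|p_n-\alpha|}{a_n/n}\le|f(1)|+\phi(\xi(1))\le D=\beta D(\kappa).
$$

By (F1) again, the bound $\beta D(\kappa)$ holds along the full sequence.

**Case $\kappa=0$.** Fix $\lambda>1$ with $\lambda^4/\beta<1-\epsilon$. For $n=n_k$, put

$$
J=(n_{k-1},n_{k+1}],\qquad\Delta=\frac{\beta\delta_n}{\lambda^2},\qquad\mu=\frac{2\Delta}{\lambda\sigma^2},\qquad G=\frac{\lambda^4g_n}{\beta},
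$$

so that $\mu G=\lambda L_n$. Let $\zeta_i=\mathbf 1\{U_i<\alpha-\Delta\}-\alpha$. For large $k$,

$$
\log\mathbb Ee^{\mu\zeta_i}=-\mu\Delta+(1+o(1))\mu^2\sigma^2/2\le0.
$$

Define $H_{n_{k-1}}=0$ and $H_i=(H_{i-1}+\zeta_i)_+$ for $i\in J$. The function $\psi(y)=e^{\mu y}-\mu y$ is minimized at $0$, so

$$
\mathbb E\psi((y+\zeta_i)_+)\le\mathbb E\psi(y+\zeta_i)\le\psi(y)+\mu\Delta .
$$

Thus $\psi(H_i)+(n_{k+1}-i)\mu\Delta$ is a nonnegative supermartingale. We have $\psi(y)\ge e^{\mu y}/2$ and $|J|\mu\Delta=O(L_n^2e^{L_n}/\log n)$. The maximal inequality therefore gives

$$
\mathbb P\Big(\max_{i\in J}H_i\ge G\Big)\le2(1+|J|\mu\Delta)e^{-\lambda L_n}=O\Big(e^{-\lambda L_n}+\frac{L_n^2e^{-(\lambda-1)L_n}}{\log n}\Big).
$$

By (6) and $\log n\asymp k$, this is summable in $k$. So almost surely $\max_JH_i<G$ for all large $k$.

Now take $k$ large and $t\in(n_k,n_{k+1}]$ with $S_t>0$. The process $S$ cannot be positive throughout $[n_{k-1},t]$. Otherwise the feedback sum in (9) would have order $n\delta_n$, while all other terms are $O(a_n)=o(n\delta_n)$.

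Let $r-1\ge n_{k-1}$ be the last time before $t$ at which $S\le0$. For $r<i\le t$, (6)–(8) give

$$
p_i\le\hat p_i=\alpha-(\beta+o(1))\delta_i\le\alpha-\Delta.
$$

Hence $S_t\le1+\sum_{i=r+1}^t\zeta_i\le1+H_t<1+G$. Negative excursions are treated in the same way, with $\zeta_i=\alpha-\mathbf 1\{U_i<\alpha+\Delta\}$.

We conclude that $\limsup|S_t|/g_t\le\lambda^4/\beta<1-\epsilon$. The safeguard is eventually zero, and (6) and (8) give $|p_t-\alpha|\le(\beta+o(1))\delta_t$. ∎

### 4.3 Proofs of Theorems 2 and 4(a)

All the lower bounds use one change-of-measure estimate.

**Lemma 2.** *Let $Z_t\in\{0,1\}$ be adapted to a filtration $(\mathcal H_t)$, with $\pi_t=\mathbb P(Z_t=1\mid\mathcal H_{t-1})$. Let $b_{r+1},\dots,b_{r+m}$ be predictable, with $\sum b_t^2\le\mathcal E$ for a constant $\mathcal E$. Suppose that whenever $b_t\neq0$, we have $y(1-y)\ge v>0$ for all $y$ between $\pi_t$ and $\pi_t+b_t$. Then for $\ell>1$,*

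$$
\mathbb P\Big(\max_{r<j\le r+m}\Big|\sum_{t=r+1}^j(Z_t-\pi_t-b_t)\Big|\le\sqrt{\ell m}\ \Big|\ \mathcal H_r\Big)\ge\exp\Big(-\frac{\mathcal E/(2v)+\log2}{1-1/\ell}\Big).
$$

For $0<\Delta<\min\{\alpha,1-\alpha\}/3$, write $v_\Delta=\min_{|y-\alpha|\le2\Delta}y(1-y)$. Given $G>0$, let $m=\lceil G/\Delta\rceil$. Call a window $(r,r+m]$ *bad* if one of the following holds, with sums taken over the window:

- $S_r\ge0$ and $\sum_t(\mathbf 1\{U_t<\alpha-\Delta\}-\alpha)>G$;
- $S_r<0$ and $\sum_t(\mathbf 1\{U_t<\alpha+\Delta\}-\alpha)<-G$.

If $g_{r+m}\le G$, a bad window contains a time with $|p_t-\alpha|>\Delta$. Otherwise the coupling would give $|S_{r+m}|>G$, contradicting validity.

As $G\Delta\to\infty$,

$$
\mathbb P(\text{the window is bad}\mid\text{the past at time }r)\ge\exp\big(-(2+o(1))G\Delta/v_\Delta\big).\tag{11}
$$

To see this when $S_r\ge0$, put $\eta=(G\Delta)^{-1/4}$. Apply Lemma 2 with $Z_t=\mathbf 1\{U_t<\alpha-\Delta\}$, $b_t=(2+\eta)\Delta$, $v=v_\Delta$ and $\ell=\eta^2m\Delta^2/4\to\infty$. Here $\mathcal E=(4+o(1))G\Delta$, and on the event of the lemma $\sum_t(Z_t-\alpha)\ge(1+\eta/2)m\Delta>G$. The case $S_r<0$ is symmetric.

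**Theorem 2.** Suppose $g_n\le C\log n$ for infinitely many $n$. Fix $\Delta$ with $2C\Delta/v_\Delta<1/2$, and take $G=C\log n$. The interval $(n/2,n]$ contains order $n/\log n$ disjoint windows. For large $n$, each is bad with conditional probability at least $n^{-1/2}$. So the probability that at least one is bad tends to $1$. Almost surely this happens for infinitely many of the chosen $n$, which proves the theorem. ∎

**Theorem 4(a).** Fix $\lambda>1$. For $n=n_k$, take $G=g_n$ and $\Delta=\delta_n/\lambda$. Then $G\Delta=\sigma^2L_n/(2\lambda)\to\infty$ and $v_\Delta\to\sigma^2$. For large $k$, the bound (11) is at least $e^{-L_n}=g_n^2/(n\log n)$.

Since $m\asymp g_n^2/L_n=o(n)$, the interval $(n_{k-1},n_k]$ contains order $nL_n/g_n^2$ disjoint windows. Their conditional probabilities of being bad sum to at least a constant times $1/k$. By (F4), infinitely many windows are bad. By (7), $\limsup|p_t-\alpha|/\delta_t\ge\lambda^{-2}$ almost surely. Let $\lambda\downarrow1$ along a sequence. ∎

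### 4.4 Proof of Theorem 4(b)

We construct an unlikely stretch of data that pushes $S$ toward the envelope. If the procedure resists too little, it violates the envelope. If at some time it resists too much, the rest of the stretch shows that its coverage was far from the target at that time. Such stretches are just likely enough to occur infinitely often.

**Constants.** First suppose $\kappa<e-2$. Choose $D$ with $\max\{1,D_0\}<D<D(\kappa)$, so that $c(D)>\kappa$. Take $z_0,h,w$ from Lemma 1(b). Choose $\beta\in(0,1)$ and $\eta>0$ with

$$
\beta D>D_0+2\eta,\qquad\beta c(D)>\kappa+2\eta,\tag{12}
$$

and an integer $K\ge2$ with $3/\sqrt K\le\eta$. Finally, choose $\gamma<\min\{\alpha,1-\alpha\}/3$ so small that

$$
v_\gamma>\beta^2\sigma^2,\qquad\gamma<\sigma^2,\qquad2\gamma/\alpha<\eta,\qquad\sqrt\gamma/\sigma<\eta .
$$

**A mixture model.** Draw $\theta$ uniformly from $[0,1]$, and then draw the data I.I.D. from $P_\theta$. The filtration $\mathcal F_t$ does not include $\theta$, and $p_t$ denotes the miscoverage of $q_t$ under $P_\theta$. By Fubini's theorem, it suffices to show that

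$$
\mathcal G=\Big\{\alpha<\theta<\alpha+\gamma,\ \ \limsup_t\frac{|p_t-\alpha|}{a_t/t}\le D_0\Big\}
$$

has probability zero.

Let $Z_t=\mathbf 1\{R_t>q^*\}$. The likelihood of $\theta$ depends on the data only through these indicators, so

$$
\pi_t:=\mathbb P(Z_t=1\mid\mathcal F_{t-1})=\mathbb E[\theta\mid\mathcal F_{t-1}]=\frac{1+\sum_{i<t}Z_i}{t+1},\qquad\pi_{t+1}-\pi_t=\frac{Z_t-\pi_t}{t+2}.\tag{13}
$$

Put $\bar p_t=\mathbb P(\mathrm{err}_t=1\mid\mathcal F_{t-1})$ and $N_t=\sum_{i\le t}[(\mathrm{err}_i-\bar p_i)-(Z_i-\pi_i)]$. We claim that almost surely on $\mathcal G$, for all large $t$,

$$
|\theta-\pi_t|\le2\,\frac{a_t}t,\qquad|\bar p_t-\alpha+\theta-\pi_t|\le(D_0+\eta)\frac{a_t}t,\qquad|N_t|\le\eta a_t.\tag{14}
$$

The first bound is the law of the iterated logarithm, since $\theta(1-\theta)\le\sigma^2+\gamma<4\sigma^2$.

For the second, the miscoverage of a fixed threshold is affine in $\theta$. At the threshold $q_t$, its slope is $p_t/\theta$ if $q_t\ge q^*$, and $(1-p_t)/(1-\theta)$ otherwise. In both cases the slope is $\lambda_t=\min\{p_t/\theta,(1-p_t)/(1-\theta)\}$. Hence $p_t=\bar p_t+\lambda_t(\theta-\pi_t)$. On $\mathcal G$ we have $1-\lambda_t\to1-\alpha/\theta<\gamma/\alpha$, so the second bound follows from the first.

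For the third, $N_t$ is a martingale with conditional variances at most $|\bar p_t-\pi_t|$. On $\mathcal G$ this quantity tends to $\theta-\alpha<\gamma$, so (F3) applies.

**The unlikely stretch.** For large $n$, let $r=\lceil z_0n\rceil$. Let $\chi=1$ if $S_r\ge0$, and $\chi=-1$ otherwise. Let $\tau$ be the first $t\in(r,n]$ such that

$$
-\chi(\bar p_t-\alpha)\ge\beta\,\frac{a_n}n\,\frac{D-w(t/n)}{\sqrt{t/n}},\tag{15}
$$

with $\tau=\infty$ if there is none. Write $z=\tau/n$. For $r<t\le Kn$, define

$$
b_t=\chi\beta\,\frac{a_n}n\times\begin{cases}h(t/n),&t<\tau\text{ and }t\le n,\\-w(z)\sqrt z\;n/t,&t\ge\tau,\\0,&\text{otherwise.}\end{cases}
$$

This sequence is predictable, because $\bar p_t$ is. Since $\int_z^\infty zy^{-2}dy=1$, the first identity of Lemma 1(b) gives

$$
\sum_tb_t^2\le(\beta^2+o(1))\,a_n^2/n=(\beta^2+o(1))\,2\sigma^2\log\log n,
$$

with a deterministic remainder that does not depend on $\tau$.

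Apply Lemma 2 to $b_t\mathbf 1\{|\pi_t-\alpha|\le\gamma\}$, with $v=v_\gamma$ and $\ell=\sqrt{\log\log n}$. Because $v_\gamma>\beta^2\sigma^2$, its event has conditional probability at least $1/\log n$ for large $n$. Let $n$ run through the powers of an integer larger than $K/z_0$, so that the intervals $(r,Kn]$ are disjoint. By (F4), the event occurs infinitely often.

On $\mathcal G$, eventually $|\pi_t-\alpha|\le\gamma$. So almost surely on $\mathcal G$, along an infinite sequence of $n$,

$$
\max_{r<j\le Kn}\Big|\sum_{t=r+1}^j(Z_t-\pi_t-b_t)\Big|=o(a_n).\tag{16}
$$

For large $n$ in this sequence, we rule out both possibilities for $\tau$.

**The case $\tau=\infty$ is impossible.** Here (15) fails throughout $(r,n]$. By (14), (16) and the second identity of Lemma 1(b),

$$
\begin{aligned}
\chi S_n\ge\chi(S_n-S_r)&=\chi\sum_{t=r+1}^n(Z_t-\pi_t)+\chi\sum_{t=r+1}^n(\bar p_t-\alpha)+\chi(N_n-N_r)\\
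&\ge(\beta c(D)-2\eta-o(1))\,a_n.
\end{aligned}
$$

By (12), this exceeds $g_n$, contradicting validity.

**The case $\tau\le n$ is impossible.** By (13), (16) and summation by parts,

$$
-\chi(\pi_{Kn+1}-\pi_\tau)=-\chi\sum_{t=\tau}^{Kn}\frac{b_t}{t+2}+o\Big(\frac{a_n}n\Big)=\frac{a_n}n\Big(\beta w(z)\sqrt z\,\Big(\frac1z-\frac1K\Big)+o(1)\Big).
$$

By (14), $|\theta-\pi_{Kn+1}|\le(2/\sqrt K+o(1))a_n/n$. Since $3/\sqrt K\le\eta$, we obtain

$$
-\chi(\theta-\pi_\tau)\ge\frac{a_n}n\Big(\frac{\beta w(z)}{\sqrt z}-\eta-o(1)\Big).
$$

Add (15) at time $\tau$. The terms involving $w(z)$ cancel. Since $a_\tau/\tau\sim a_n/(n\sqrt z)$ and $z\le1$,

$$
-\chi(\bar p_\tau-\alpha+\theta-\pi_\tau)\ge(\beta D-\eta-o(1))\,a_\tau/\tau .
$$

By (12), this contradicts (14). Hence $\mathbb P(\mathcal G)=0$ when $\kappa<e-2$.

**The range $\kappa\ge e-2$.** Now $D_0<1$. Take $D=1$, and choose the constants as above, dropping the second condition in (12). Set $r=n-1$, $\tau=n$, $z=1$ and $w(1)=1$. Choose the sign $\chi$ so that $-\chi(\bar p_n-\alpha)\ge0$. This sign is $\mathcal F_r$-measurable, and (15) holds at $\tau$.

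Define $b_t$ as before, and let $n$ run through the powers of $2K$. The bound on $\sum b_t^2$, the estimate (16), and the contradiction for $\tau\le n$ are unchanged. ∎

### 4.5 Proof of Theorem 5

Let $\mathcal D$ be a countable dense set of continuity points of $F$. By the martingale strong law, almost surely $n^{-1}\sum_{i\le n}(\mathbf 1\{R_i\le q\}-F_i(q))\to0$ for every $q\in\mathcal D$.

Let $M_t=\sum_{i\le t}(\mathrm{err}_i-p_i)$. The Azuma–Hoeffding inequality gives $\mathbb P(|M_t-M_r|>\sqrt{2(t-r)\log t})\le2t^{-4}$. So almost surely, for all large $t$,

$$
|M_t-M_r|\le\sqrt{2(t-r)\log t}\qquad\text{for all }0\le r\le t.\tag{17}
$$

Work on these events, and suppose that $F_t\to F$ at continuity points. The empirical distribution function of the scores then converges to $F$ on $\mathcal D$. Since $\alpha_t\to\alpha$, (5) gives $\hat q_t\to q^*$. It remains to show that the safeguard tends to zero.

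Put $y_t=S_{t-1}+1-(1-\epsilon)g_t$ and fix $\eta>0$. Choose $q\in\mathcal D\cap(q^*,q^*+B\eta)$, and let $\Delta=(F(q)-1+\alpha)/2>0$. There is $t_0$ such that, for $t\ge t_0$, the inequality $y_t>\eta g_t$ implies $S_{t-1}>0$, $q_t\ge\hat q_t+B\eta\ge q$, and $p_t\le\alpha-\Delta$.

Take a large $t$ with $y_t>\eta g_t$. Let $r\ge t_0$ be the least time such that $y_i>\eta g_i$ for all $i\in[r,t]$. Then $y_r\le\max\{y_{t_0},\eta g_t+1\}$. By monotonicity of $g$ and (17),

$$
y_t-y_r\le S_{t-1}-S_{r-1}\le\sqrt{2(t-r)\log t}-\Delta(t-r)\le\frac{\log t}{2\Delta}=o(g_t).
$$

Thus $\limsup y_t/g_t\le\eta$ for every $\eta>0$. The same holds with $-S$ in place of $S$. The safeguard therefore tends to zero, and $q_t\to q^*$.

If $F$ is continuous, then $F_t\to F$ uniformly and $F(q^*)=1-\alpha$. Hence $p_t=1-F_t(q_t)\to\alpha$. ∎

## 5 Discussion

We have found which worst-case coverage guarantees are compatible with almost-sure convergence, and the exact rate allowed by each regular envelope. The rates are asymptotic, and for $\kappa\le e-2$ the optimal constant is approached by taking $\beta\downarrow1$.

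Three questions remain open.

1. Our method stores past scores. Can the same constants be reached from the coverage indicators alone?
2. For polynomial envelopes below $\sqrt t$, our constant feedback makes the typical error a logarithmic factor larger than that of BarrierCP. Can one method be optimal in both senses?
3. With online training we prove convergence without a rate. How fast must the scores stabilize for (1) to persist?

## Appendix A: Additional proofs

### A.1 Proof of Lemma 1

**(a)** Let $V(x)=1-(D-\phi(x))^2$. This is a continuous increasing bijection from $[0,c(D)]$ to $[0,1]$. Along (3) we have $V=1-w^2$, $dx/du=-w$ and $dw/du=A(1-u)e^{-u}$. So on $(0,c(D))$,

$$
V'(x)=2A(1-u)e^{-u}=2x+4\phi(x)>0.\tag{18}
$$

By Cauchy–Schwarz, $f(z)^2\le z\int_0^z\dot f^2$. Hence $I$ is well defined, and $f(z)^2/z\to0$ as $z\to0$. Since $(f^2/z)'=\dot f^2-\dot I^2$ almost everywhere,

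$$
E(z):=\int_0^z\dot I^2=\int_0^z\dot f^2-\frac{f(z)^2}z\le1-\frac{f(z)^2}z .
$$

Define $\xi=V^{-1}\circ E$, which is continuous and nondecreasing. Then $f(1)^2\le1-E(1)=(D-\phi(\xi(1)))^2$, which is the first claim.

At almost every $z$ with $\dot I(z)\ne0$, we have $0<E(z)<1$ and $\dot\xi=\dot I^2/V'(\xi)$. At such points, (18) and the arithmetic–geometric mean inequality give

$$
\dot\Gamma+\frac{\phi(\xi)}{\sqrt z}=\frac{V'(\xi)}{4\sqrt z}+\frac{\sqrt z\,\dot I^2}{V'(\xi)}\ge|\dot I|.
$$

Almost everywhere on $\{\dot I=0\}$, the left side is nonnegative, so it again dominates $|\dot I|$. Since $\Gamma$ is nondecreasing, $\Gamma(1)-\Gamma(z)\ge\int_z^1\dot\Gamma$. Integrating proves the second claim.

**(b)** Here $u_0<1$. Reparametrize (3) by $\sqrt z=(1-u)e^u$. As $u$ decreases from $u_0$ to $0$, $z$ increases from $z_0=(1-u_0)^2e^{2u_0}$ to $1$, and $dz/du=-2u(1-u)e^{2u}$. Take $w$ from (3) and $h=Ae^{-2u}$, both viewed as functions of $z$. Direct differentiation gives

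$$
\frac{d(w^2)}{du}=2A^2u(1-u)e^{-2u}=-h^2\,\frac{dz}{du},
$$

$$
\frac{d(\sqrt z\,x)}{du}=2Due^u-2Au=\Big(h-\frac{D-w}{\sqrt z}\Big)\frac{dz}{du}.
$$

At $z=z_0$ we have $(x,w)=(0,1)$, and at $z=1$ we have $(x,w)=(c(D),0)$. Integrating the two identities completes the proof. ∎

### A.2 Proof of Lemma 2

Work conditionally on $\mathcal H_r$, and call the event $\mathcal A$. Define $\mathbb Q$ by the density

$$
\frac{d\mathbb Q}{d\mathbb P}=\prod_{t=r+1}^{r+m}\Big(\frac{\pi_t+b_t}{\pi_t}\Big)^{Z_t}\Big(\frac{1-\pi_t-b_t}{1-\pi_t}\Big)^{1-Z_t},
$$

where a factor is $1$ if $b_t=0$. Under $\mathbb Q$, the variables $Z_t-\pi_t-b_t$ are martingale differences with variance at most $1/4$. Doob's inequality gives $\mathbb Q(\mathcal A)\ge1-1/\ell$.

The Bernoulli divergence $y\mapsto\mathrm{kl}(y,\pi)$ and its first derivative vanish at $y=\pi$, and its second derivative is $1/(y(1-y))$. Hence

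$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_t\mathrm{kl}(\pi_t+b_t,\pi_t)\le\mathcal E/(2v).
$$

By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal A)\log(1/\mathbb P(\mathcal A))-\log2$. Rearranging gives the result. ∎

### A.3 Proof of Proposition 1

**Truncation.** On the event that the method is forced only finitely often, it eventually agrees with split conformal prediction. Then (F2) and (6) give $|p_t-\alpha|=O(a_t/t)=o(\delta_t)$. By Theorem 4(a), this event has probability zero.

**BarrierCP.** Put $y_t=g_t-|S_{t-1}|>0$. By (4), $|\alpha_t-\alpha|\le c'/y_t$, and $|\alpha_t-\alpha|\ge c'/(3y_t)$ when $y_t\le g_t/2$.

The rank of $R_t$ among $R_1,\dots,R_t$ is uniform and independent of the earlier ranks, which determine $S_{t-1}$. Given those ranks, the error probability is within $1/t$ of $\alpha_t$ clipped to $[0,1]$. It is therefore within $C_1/y_t$ of $\alpha$, where $C_1=C+c'$.

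Start a trial at a time $r\in[n,2n]$, and put $\ell_j=2^{-j}g_r$. Stage $j\ge0$ begins when $|S|$ first reaches $g_r-\ell_j$, and ends when it first reaches $g_r-\ell_{j+1}$. During this stage $y_t\ge\ell_j/2$.

Suppose $S\ge0$ at the start of the stage; the other case is symmetric. Using the uniform coupling in the rank filtration, the increments of $S$ during the stage dominate independent $\mathrm{Bernoulli}(\alpha-2C_1/\ell_j)-\alpha$ variables. By the central limit theorem, the sum of $\lceil\ell_j^2\rceil$ such variables exceeds $\ell_j$ with probability at least a constant $c_0\in(0,1/2)$, provided $\ell_j$ is large. So the stage ends within that many steps with conditional probability at least $c_0$.

Choose $0<\eta<\rho$ with $\eta\log_2(1/c_0)<1-2\rho$, and let $J=\lceil\eta\log_2n\rceil$. Then $\ell_J\to\infty$. With conditional probability at least $c_0^J$, a trial completes $J$ stages within $2g_r^2$ steps. There are order $n^{1-2\rho}$ disjoint trials in $[n,2n]$, and $c_0^Jn^{1-2\rho}\to\infty$. So some trial succeeds with probability tending to $1$, and almost surely this happens for infinitely many $n$.

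At the round $t$ just after a success,

$$
y_t\le\ell_J+g_t-g_r=O(g_nn^{-\eta}+g_n^3/n)=O(t^{\rho-\eta}),
$$

since $\eta<1-2\rho$. Thus $|\alpha_t-\alpha|$ is at least a constant times $t^{\eta-\rho}$. By (F2), $p_t$ is within $O(a_t/t)=o(t^{\eta-\rho})$ of the clipped value of $\alpha_t$. This proves the claim. ∎
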